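\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\jset}{\mathcal{J}}
\newcommand{\cmax}{C_{\max}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{A log-linear $2$-competitive algorithm for non-clairvoyant scheduling with a single orthogonal resource, and a linear lower bound for many resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-clairvoyant scheduling with orthogonal resources}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A job submitted to a computing cluster declares how much memory, burst-buffer space or other renewable resource it needs, but its running time becomes known only when it finishes. We study makespan minimization in this non-clairvoyant setting. The jobs are independent, sequential, non-preemptive and all available at time zero, and they run on $m$ identical machines with $s$ resources. List scheduling, analysed by Garey and Graham in 1975, has a ratio that tends to $s+2$ as $m$ grows. For a single resource, we give a log-linear algorithm with competitive ratio $2$ instead of $3$. No smaller constant is possible for all $m$, even without the resource. With two resources, no deterministic algorithm achieves a constant below $25/12$ for all $m$. With $s$ resources, every algorithm, even a randomized one of unlimited computing power, has ratio at least $\frac12\min\{m,\lfloor s/2\rfloor\}$, while ratio $s/2+O(\sqrt s)$ is attainable. In particular, the optimal competitive ratio is $\Theta(\min\{m,s\})$.
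\end{abstract}

\section{Introduction}

Graham's list scheduling starts a job whenever a processor is free. It is fast, it stays within a factor of $2$ of the optimal makespan, and it never looks at processing times. The last property is important in practice, where a scheduler has at best rough estimates of these times. Among algorithms with this property, called \emph{non-clairvoyant}, list scheduling is optimal.

Jobs often compete also for \emph{orthogonal} resources, which are allocated independently of the processors. Shared memory and burst buffers are typical examples. One such resource raises the ratio of list scheduling from $2$ to $3$, and each further resource adds one more~\cite{GG75}. Naruszko, Przybylski and Rz\k{a}dca~\cite{NPR21} looked for a simple and fast algorithm with a better guarantee for one resource, and obtained $2\frac56$ in log-linear time. Their algorithm needs the processing times, as do the more complex algorithms with smaller ratios~\cite{JR21,NW15}. Yet the best method in their experiments was a rule that uses only resource requirements.

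This suggests asking how much can be guaranteed from resource requirements alone, and whether the loss of list scheduling is unavoidable. To our knowledge, the bounds of~\cite{GG75} have not been improved by any non-clairvoyant algorithm.

We answer the question exactly for one resource (as $m$ grows), and up to a constant factor for any number of resources. The results concern independent, sequential, non-preemptive jobs that are all available at time zero.
\begin{itemize}
\item With one resource, a log-linear non-clairvoyant algorithm is $2$-competitive (Theorem~\ref{thm:one}). This is the best constant even with no resource. The algorithm sorts the jobs once and then spends constant time per job.
\item With two resources, no deterministic algorithm achieves a constant below $25/12$ for all $m$ (Theorem~\ref{thm:two}).
\item With $s$ resources, every randomized algorithm has ratio at least $\frac12\min\{m,\lfloor s/2\rfloor\}$ (Theorem~\ref{thm:many}). Thus, list scheduling has the optimal order of growth. Its leading constant is not optimal, as ratio $s/2+O(\sqrt s)$ is attainable (Theorem~\ref{thm:upper}).
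\item If no job needs more than a fixed fraction $\gamma\in(\frac12,1)$ of any resource, the optimal ratio drops to $\Theta(\min\{m,\sqrt s\})$ (Theorems~\ref{thm:many} and~\ref{thm:upper}).
\end{itemize}

Section~\ref{sec:pd} gives the model and discusses earlier work. Section~\ref{sec:alg} presents the algorithm for one resource, and Sec.~\ref{sec:lb} the lower bounds. Section~\ref{sec:ext} contains algorithms for many resources, for preemptive jobs and for small parallel jobs. Section~\ref{sec:co} lists open problems.

\section{Problem definition and related work}
\label{sec:pd}

There are $m$ identical machines, $s$ renewable resources with capacities scaled to $1$, and a set $\jset=\{1,\dots,n\}$ of jobs, all available at time $0$. Job $j$ runs without interruption for $p_j>0$ units of time. Meanwhile it holds one machine and an amount $r_{jc}\in[0,1]$ of each resource $c$. A set of jobs is \emph{feasible} if it has at most $m$ elements and needs at most $1$ of each resource. The running jobs must always form a feasible set. The objective is the makespan $\cmax$, whose minimum we denote by $\opt$. For $s=1$, this is the problem $\mathrm{P}|\mathit{res}\,1{\cdot}{\cdot}|\cmax$.

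A non-clairvoyant algorithm knows $m$ and all the requirements in advance, but it learns $p_j$ only when job $j$ completes. It may leave machines idle. It may not interrupt or restart a job. It is \emph{$\alpha$-competitive} if $\cmax\le\alpha\cdot\opt$ on every instance. For a randomized algorithm, we fix the instance in advance and take the expected makespan.

Without resources, list scheduling is $(2-\frac1m)$-competitive~\cite{G66}. Shmoys, Wein and Williamson~\cite{SWW95} showed that no deterministic non-clairvoyant algorithm is better, and that every randomized one has ratio at least $2-O(1/\sqrt m)$. With $s$ resources and $m\ge2$, Garey and Graham~\cite{GG75} bounded the ratio of list scheduling by
\begin{equation}
\label{eq:gg}
\min\Bigl\{\frac{m+1}{2},\; s+2-\frac{2s+1}{m}\Bigr\}.
\end{equation}

Later work on $s=1$ assumes known processing times. Apart from the log-linear algorithm of~\cite{NPR21}, it includes a $(2+\varepsilon)$-approximation~\cite{NW15}, an asymptotic FPTAS~\cite{JMR19}, and the $(\frac32+\varepsilon)$-approximation of Jansen and Rau~\cite{JR21}. The last ratio is smaller than ours, but by~\cite{SWW95} it cannot be reached without clairvoyance. For many resources, Azar, Das and Sun~\cite{ADS26} obtain constant ratios when the requirements are very small, again with known processing times.

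Lower bounds linear in the number of resources are known for jobs with precedence constraints. They hold for list scheduling with local priorities~\cite{PSR21}, and for all algorithms if the precedence graph is revealed online~\cite{DS25}. In our lower bound the jobs are independent, and only their processing times are hidden. Non-clairvoyant scheduling under packing constraints has also been studied in a model in which the rates of jobs can be changed at any time~\cite{IKM18}.

Two of our tools have close relatives. Kling et al.~\cite{KMRS17} use a window of jobs that are consecutive in the order of requirements, in a model where a job may run more slowly on a smaller share of the resource. Encoding combinatorial constraints by requirements that barely fit is common in hardness proofs for vector bin packing~\cite{CK04,S21}.

\section{Algorithm for a single resource}
\label{sec:alg}

In this section $s=1$. We write $r_j$ for the requirement of job $j$ and number the jobs so that $r_1\le\dots\le r_n$. A job is \emph{heavy} if $r_j>\frac12$. No feasible set contains two heavy jobs.

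The start and completion times of job $j$ are $S_j$ and $C_j$. At time $t$, the job is \emph{waiting} if $t<S_j$ and \emph{running} if $S_j\le t<C_j$. We compare our schedules with the optimal \emph{preemptive} makespan $T$, which satisfies $\max_j p_j\le T\le\opt$. Table~\ref{tab:notation} collects the notation.

\begin{table}
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{l@{\quad}l}
\toprule
Symbol & Meaning\\
\midrule
$T$ & Optimal makespan when preemption is allowed\\
$\jset(t)$ & Set of jobs running at time $t$\\
$R(t)$ & Total requirement of the jobs in $\jset(t)$\\
$r(J)$, $w(J)$ & Sum of $r_j$, or of weights $w_j$, over $j\in J$\\
\bottomrule
\end{tabular}
\end{table}

We need two elementary lemmas. Both hold for any number of resources.

\begin{lemma}
\label{lem:weight}
Let $w_j\ge0$ be weights such that $w(J)\le W$ for every feasible set $J$. Then every schedule satisfies $\int_0^{\cmax}w(\jset(t))\,dt\le WT$.
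\end{lemma}

\begin{proof}
The integral equals $\sum_jw_jp_j$ in every schedule. In an optimal preemptive schedule, it is at most $WT$. \qed
\end{proof}

\begin{lemma}
\label{lem:two}
Let $0\le q\le\frac12$, and let $f$ be a function on an interval of length $\ell$ with $\int f\le T$. If $f\ge q$ everywhere, and $f\ge1-q$ outside a set of measure at most $T$, then $\ell\le2T$.
\end{lemma}

\begin{proof}
We have $T\ge\int f\ge(1-q)\ell-(1-2q)T$, so $(1-q)\ell\le2(1-q)T$. \qed
\end{proof}

\subsection{The idea}

The two resource-based rules tested in~\cite{NPR21} take the highest or the lowest requirement first. Both fail in the worst case. Let $m=k^2$. Take $k(k-2)$ jobs of requirement $1/k$ and $m(k-1)$ jobs of requirement $1/k^3$, all of length $1/k$. Add one job of length $1$ at the end of the list, of the kind that the rule takes last. All three groups can run side by side, so $\opt=1$. Either rule runs them one after another and needs time $3-\frac3k$. The first kind exhausts the resource and leaves machines idle, while the second does the opposite.

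Our algorithm starts in the middle of the sorted list, where the two constraints are in balance, and moves outwards. Let $u$ be the largest index such that
\[
\sum_{j=\max\{1,\,u-m+1\}}^{u}r_j\le1 .
\]
We call jobs $1,\dots,u$ \emph{lower} and jobs $u+1,\dots,n$ \emph{upper}.

\begin{enumerate}[label={\textbf{Step \arabic*.}},leftmargin=1.5cm]
\item At time $0$, start the $\min\{m,u\}$ largest lower jobs.
\item When a job completes, replace it with the smallest waiting upper job if that job fits. Otherwise, replace it with the largest waiting lower job, if there is one.
\end{enumerate}

Simultaneous completions are handled one at a time, and a job counts as running until its completion has been handled. The pseudocode is given in Alg.~\ref{alg:mo}.

\begin{algorithm}[t]
\caption{\textsc{Middle-Out}}
\label{alg:mo}
\begin{algorithmic}
\State Sort the jobs so that $r_1\le\dots\le r_n$, and compute $u$
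\State $a\gets\max\{0,u-m\}$; \ $b\gets u+1$
\State Start jobs $a+1,\dots,u$; \ $R\gets r_{a+1}+\dots+r_u$
\For{each completion of a job $f$}
  \State $R\gets R-r_f$
  \If{$b\le n$ and $R+r_b\le1$}
    \State Start job $b$ on the machine of $f$; \ $R\gets R+r_b$; \ $b\gets b+1$
  \ElsIf{$a\ge1$}
    \State Start job $a$ on the machine of $f$; \ $R\gets R+r_a$; \ $a\gets a-1$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

As a result of this order, a lower job only ever waits for a machine, and an upper job waits only while the resource is short.

\subsection{The analysis of the algorithm}

\begin{proposition}
\label{prop:inv}
Algorithm~\ref{alg:mo} produces a feasible schedule of all the jobs, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each machine in use works without a break from time $0$ until its last job completes.
\item If a lower job $j$ is waiting at time $t$, then $m$ jobs are running at $t$, and each has requirement at least $r_j$.
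\item If an upper job $j$ is waiting at time $t$, then $R(t)>1-r_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
The jobs started so far are always $a+1,\dots,b-1$. Hence a completing job $f$ satisfies $r_a\le r_f\le r_b$, whenever jobs $a$ and $b$ exist. A lower job therefore fits in the place of $f$, and an upper job is started only if it fits. So the schedule is feasible.

Property (a) holds because every job started after time $0$ directly replaces another job. If a lower job is waiting, then $m$ jobs were started at time $0$, and every completed job has been replaced. All started jobs have larger indices than the waiting one. This gives (b).

We prove (c) by induction over the completions. At time $0$, the maximality of $u$ shows that job $u+1$ does not fit together with the running jobs. Thus, no upper job fits. Now consider the completion of a job $f$. If job $b$ replaces it, then $R$ does not decrease, since $r_b\ge r_f$, and the claim persists. Otherwise, no waiting upper job fits even after $f$ is removed, and starting a lower job does not change this.

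Finally, by (b) and (c), some job is running as long as some job is waiting. So all the jobs are eventually started. \qed
\end{proof}

Let $z$ be a job that completes last.

\begin{proposition}
\label{prop:easy}
If $z$ is a lower job, or an upper job that is not heavy, then $\cmax\le2T$.
\end{proposition}

\begin{proof}
If $z$ is lower, all the machines are busy before $S_z$. Lemma~\ref{lem:weight} with unit weights gives $S_z\le T$, so $\cmax=S_z+p_z\le2T$.

If $z$ is upper and $r_z\le\frac12$, then $R(t)>1-r_z$ before $S_z$, and $R(t)\ge r_z$ during the remaining $p_z\le T$ units of time. Lemma~\ref{lem:weight} gives $\int R\le T$, so Lem.~\ref{lem:two} applies with $q=r_z$. \qed
\end{proof}

In the remaining case, a heavy job may wait while both the machines and the resource are almost idle. Total work and total resource consumption are then no longer sufficient as lower bounds, and we use weights that depend on the jobs causing the delay.

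\begin{proposition}
\label{prop:heavy}
If $z$ is a heavy upper job, then $\cmax\le2T$.
\end{proposition}

\begin{proof}
Let $t^*$ be the earliest time such that a heavy upper job is running at every moment of $[t^*,\cmax)$. Some heavy upper job $h$ starts at $t^*$, so $t^*>0$. Upper jobs start in increasing order and heavy jobs never overlap. Hence a job of index at least $h$ is running at every moment of $[t^*,\cmax)$, and no such job runs earlier. Lemma~\ref{lem:weight}, with weight $1$ on heavy jobs and $0$ elsewhere, gives
\begin{equation}
\label{eq:H}
\cmax-t^*\le T .
\end{equation}

Let $X=\{j: S_j<t^*\le C_j\}$ be the set of jobs running just before $t^*$. By the choice of $t^*$, it contains no heavy upper job. Put $g=1-r_h$, so that $0\le g<\frac12$. Proposition~\ref{prop:inv}(c) gives $r(X)>g$. Moreover,
\begin{equation}
\label{eq:X}
t^*-S_x\le p_x\le T\qquad\text{for every }x\in X .
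\end{equation}

\smallskip\noindent\emph{Case 1: $X$ contains an upper job $x$.}
Let $q=\max\{r_x,g\}\le\frac12$. Before $S_x$, job $x$ is waiting, so $R(t)>1-r_x\ge1-q$. During $[S_x,t^*)$, job $x$ is running and job $h$ is waiting, so $R(t)\ge q$. During $[t^*,\cmax)$, we have $R(t)\ge r_h\ge1-q$. By~\eqref{eq:X} and Lem.~\ref{lem:two}, $\cmax\le2T$.

\smallskip\noindent\emph{Case 2: all the jobs in $X$ are lower.}
Let $x$ be a job of largest requirement in $X$, and let $\rho=r_x$. Then $m\rho\ge r(X)>g\ge0$. Define
\[
w_j=\begin{cases}\min\{r_j,\rho\}&\text{if }j<h,\\ m\rho-g&\text{if }j\ge h.\end{cases}
\]
Every feasible set has weight at most $m\rho$. This is clear if all its jobs have indices below $h$. Otherwise, it contains exactly one job of index at least $h$, and its other jobs have total requirement, and thus total weight, at most $g$.

We now bound the weight of the running jobs from below.
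\begin{itemize}
\item Before $S_x$, it equals $m\rho$, by Prop.~\ref{prop:inv}(b).
\item Let $t\in[S_x,t^*)$ and $y\in X$. By Prop.~\ref{prop:inv}(a), the machine of $y$ is busy at $t$. Either it runs $y$, or $y$ is still waiting and, by Prop.~\ref{prop:inv}(b), it runs a job of requirement at least $r_y$. Since $r_y\le\rho$, the job on this machine has weight at least $r_y$. The jobs of $X$ use different machines, so $w(\jset(t))\ge r(X)>g$.
\item During $[t^*,\cmax)$, it is at least $m\rho-g$.
\end{itemize}
Let $\theta=g/(m\rho)\in[0,1)$. After division by $m\rho$, Lem.~\ref{lem:weight} gives
\[
S_x+\theta\,(t^*-S_x)+(1-\theta)(\cmax-t^*)\le T .
\]
By \eqref{eq:H} and \eqref{eq:X}, we also have
\[
(1-\theta)(t^*-S_x)+\theta\,(\cmax-t^*)\le T .
\]
The sum of these two inequalities is $\cmax\le2T$. \qed
\end{proof}

\begin{theorem}
\label{thm:one}
Algorithm~\ref{alg:mo} is a non-clairvoyant $2$-competitive algorithm for $\mathrm{P}|\mathit{res}\,1{\cdot}{\cdot}|\cmax$, even against the preemptive optimum. It runs in $O(n\log n)$ time. For no constant $\alpha<2$ is there a non-clairvoyant algorithm, deterministic or randomized, that is $\alpha$-competitive for all $m$.
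\end{theorem}

\begin{proof}
The ratio follows from Prop.~\ref{prop:easy} and~\ref{prop:heavy}. After sorting, $u$ is found in one pass, and each completion takes constant time. The lower bound of~\cite{SWW95} applies already when all $r_j=0$. \qed
\end{proof}

If the processing times are known, the algorithm can be simulated with a heap in $O(n\log n)$ time, so it also improves the ratio $2\frac56$ of~\cite{NPR21}. The theorem further shows that $\opt\le2T$. Finally, if $r_n<1$, then Prop.~\ref{prop:inv}(b,c) applied to $z$ gives
\[
\cmax\le\max\Bigl\{\frac1m\sum_jp_j,\ \frac1{1-r_n}\sum_jr_jp_j\Bigr\}+\max_jp_j .
\]
Thus, the schedule is nearly optimal when the requirements are small and the jobs are short compared with $\opt$.

\section{Lower bounds for more resources}
\label{sec:lb}

The bounds in this section do not depend on any complexity assumption.

\subsection{Two resources}

With a second resource, no initial choice of jobs is safe against all later completions.

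\begin{theorem}
\label{thm:two}
Let $s\ge2$ and $\alpha<25/12$. No deterministic non-clairvoyant algorithm is $\alpha$-competitive for all $m$.
\end{theorem}

\begin{proof}
Let $k$ be a large multiple of $12$, and let $m=k^2$. For $c\in\{1,2\}$, a \emph{$c$-wide} job needs $1/k$ of resource $c$, and a \emph{$c$-narrow} job needs $1/(2m)$ of it. These jobs need no other resource. There are $2k^3$ jobs of each of the four kinds.

The algorithm is deterministic, so we may fix the length of a job when it starts. Jobs whose lengths are not specified below get a tiny length, at most $1/k$ in total. Let $F$ be the set of jobs started at time $0$. By symmetry, we may assume that $F$ has at most $m/2$ jobs that are $1$-narrow. Let $w$ be the number of $1$-wide jobs in $F$.

\smallskip\noindent\emph{Case 1: $w\le\frac7{12}k$.}
Then $F$ uses at most $\frac7{12}+\frac14=\frac56$ of resource $1$. Choose the unit of time so that, if no job completes, the algorithm starts nothing during $(0,1)$. Give length $1$ to all the jobs in $F$. Among the other $1$-wide jobs, the first $h=\frac76k^2-4k$ to start get length $1/k$, and the next one gets length $2$. At most $k$ of them run at a time. So the job of length $2$ starts no earlier than $1+(h-k)/k^2$, and $\cmax\ge\frac{25}6-\frac5k$.

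For comparison, split each kind of job in $F$ as evenly as possible between $[0,1)$ and $[1,2)$. Each half uses at most $\frac m2+2$ machines and at most $\frac5{12}+\frac1k$ of resource $1$. This leaves room for the job of length $2$ and for $\frac7{12}k-2$ jobs of length $1/k$ at a time. All $h$ of them finish by time $2$.

\smallskip\noindent\emph{Case 2: $w>\frac7{12}k$.}
Give length $1$ to the $1$-wide jobs in $F$. Among all the $1$-narrow jobs, the first $h=2k(m-k)$ to start get length $1/k$, and the next one gets length $2$. At most $\frac56m$ of them run at a time during $[0,1)$, and at most $m$ afterwards. When the job of length $2$ starts, at least $h-m$ of them are complete, and these have total length at least $2m-3k$. So it starts no earlier than $\frac{13}6-\frac3k$, and $\cmax\ge\frac{25}6-\frac3k$.

For comparison, run at most $k/2$ of the $w\le k$ wide jobs in each of $[0,1)$ and $[1,2)$. This leaves half of resource $1$ and at least $m-k+1$ machines. Hence the job of length $2$ and the $h$ jobs of length $1/k$ finish by time $2$.

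\smallskip
In both cases $\opt\le2+\frac1k$. Letting $k\to\infty$ proves the theorem. \qed
\end{proof}

\subsection{Many resources: the idea}

We build an instance in which $k$ jobs can run together, but any two running jobs determine the only $k-2$ jobs that may join them. Most jobs are very short, and a random few are long. An algorithm discovers a long job only by starting it, and then cannot stop it. Once it runs two long jobs, the only possible companions are most likely short. An optimal schedule, in contrast, runs the long jobs in groups of $k$.

Let $k\ge3$ and $N\ge2$, and consider the grid $\{0,\dots,N-1\}^k$. A \emph{line of direction $i$} is a set of $N$ points obtained by fixing all the coordinates except the $i$-th. A \emph{$(k,N)$-grid system} has one job for each of the $n=kN^{k-1}$ lines, and satisfies two conditions:
\begin{enumerate}[label=(G\arabic*),leftmargin=1.1cm]
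\item the $k$ lines through any point form a feasible set;
\item no feasible set contains two disjoint lines.
\end{enumerate}
By (G2), the lines of a feasible set that fix a given coordinate all fix it to the same value. Hence every feasible set of at least two lines has exactly one common point.

We show that grid systems force ratio $k/2$, and then that they need only $2k$ resources. For the first part we use Pippenger's theorem in the following form.

\begin{lemma}[see {\cite[Theorem~4.7.1]{AS08}}]
\label{lem:pip}
For every $k\ge2$ and $\varepsilon>0$ there are $\beta\in(0,\frac12)$ and $D_0$ with the following property. Let $v\ge D\ge D_0$. Suppose that a $k$-uniform hypergraph on $v$ vertices has all degrees between $(1-\beta)D$ and $(1+\beta)D$, and that any two vertices lie in fewer than $\beta D$ common edges. Then at most $(1+\varepsilon)v/k$ edges suffice to cover all its vertices.
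\end{lemma}

\subsection{The analysis of the construction}

Fix $q\in(0,1/k)$. In a $(k,N)$-grid system, let each job independently be \emph{long}, with $p_j=1$, with probability $q$. Otherwise, let it be \emph{short}, with $p_j=1/n$. Let $L$ be the number of long jobs, so that $\E[L]=qn$.

\begin{proposition}
\label{prop:alg}
Every non-clairvoyant algorithm has $\E[\cmax]\ge\frac12(1-qk)\,qn$.
\end{proposition}

\begin{proof}
By conditioning on its random bits, we may assume that the algorithm is deterministic. Order the jobs by their start times, breaking ties by index. Call a job $z$ \emph{forced} if at least two long jobs that precede it in this order are running at time $S_z$. Let $Z$ be the number of forced jobs, and $Z'$ the number of forced long jobs.

We claim that $Z\le kL$. For a long job $y$ with $|\jset(S_y)|\ge2$, let $P(y)$ be the common point of the lines in $\jset(S_y)$. Suppose that $z$ is forced by long jobs $x$ and $y$, with $x$ preceding $y$. Since $S_x\le S_y\le S_z<C_x$, job $x$ is running at $S_y$. So $P(y)$ is the intersection point of $x$ and $y$. The jobs $x,y,z$ run together at $S_z$, so $z$ passes through $P(y)$. There are at most $L$ points $P(y)$, and each lies on $k$ lines. This proves the claim.

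The lengths of the first $i-1$ jobs in the order determine the run of the algorithm up to and including the start of the $i$-th job. In particular, they determine which job this is and whether it is forced. Conditioned on them, this job is still long with probability $q$. Therefore
\[
\E[Z']=q\,\E[Z]\le qk\,\E[L].
\]

At any time, all the running long jobs except the first two in the order are forced. Integrating over time gives $L\le2\cmax+Z'$. Taking expectations completes the proof. \qed
\end{proof}

\begin{proposition}
\label{prop:opt}
For fixed $k$, $q$ and $\varepsilon>0$, we have $\E[\opt]\le(1+\varepsilon)\,qn/k+o(n)$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Form a hypergraph whose vertices are the long lines. For each point at which all $k$ lines are long, these lines form an edge. Two vertices lie in at most one common edge.

Consider a fixed line, and condition on it being long. The other lines through its $N$ points are all distinct. So its degree is binomial, with $N$ trials and mean $D=q^{k-1}N$. Take $\beta$ from Lem.~\ref{lem:pip}. By the Chernoff bound, all the degrees lie between $(1-\beta)D$ and $(1+\beta)D$, except with probability at most $2n\exp(-\beta^2D/3)=o(1)$.

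Suppose that they do. Then either $L=0$, or $L\ge(k-1)(1-\beta)D\ge D$. For large $N$, Lem.~\ref{lem:pip} thus covers the long jobs by at most $(1+\varepsilon)L/k$ edges. By (G1), each edge can be executed in one unit of time, omitting the jobs that are already done. The short jobs take at most one more unit. In the exceptional event, we use $\opt\le n$. \qed
\end{proof}

A direct construction of a grid system spends two resources on each pair of directions. A cyclic order on the coordinates reduces this to two resources per direction.

\begin{proposition}
\label{prop:enc}
Let $m\ge k\ge3$ and $N\ge2$. There is a $(k,N)$-grid system
\begin{enumerate}[label=(\alph*)]
\item with $2k$ resources;
\item with $k(k-1)$ resources and all requirements at most $\gamma$, for any $\gamma\in(\frac12,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}[a]
Read the indices of coordinates modulo $k$, and let $M=N^{k-1}$. For a point $P$, let $\varphi_i(P)\in\{0,\dots,M-1\}$ be the number with base-$N$ digits
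\[
P_{i+1},\,P_{i+2},\,\dots,\,P_{i-1},
\]
the most significant first. The function $\varphi_i$ is constant on each line of direction $i$.

Direction $i$ owns two resources, one for each of the functions $\psi=\varphi_i$ and $\psi=M-1-\varphi_i$. For a line $y$, let $\psi(y)=\min_{P\in y}\psi(P)$. Let $g(v)=(2k)^{v-M}$, so that $g(v)\le\frac1{2k}$ for $v\le M-1$. The requirement of line $y$ for the resource of $\psi$ is
\[
\begin{cases}
1-(k-1)\,g(\psi(y))&\text{if $y$ has direction $i$},\\
g(\psi(y))&\text{otherwise.}
\end{cases}
\]

Consider the $k$ lines through a point $P$. The line of direction $i$ needs $1-(k-1)g(\psi(P))$ of this resource, and each other line needs at most $g(\psi(P))$. This proves (G1).

Two lines of direction $i$ cannot run together, as each needs more than half of a resource owned by $i$. Now let lines $x$ and $y$ of directions $i\ne j$ form a feasible set. For both functions $\psi$ of direction $i$, we have $g(\psi(y))\le(k-1)g(\psi(x))$. Consecutive values of $g$ differ by a factor of $2k$, so $\psi(y)\le\psi(x)$. The two functions together give
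\[
\min_{P\in y}\varphi_i(P)\ \le\ \varphi_i(x)\ \le\ \max_{P\in y}\varphi_i(P).
\]
Only coordinate $j$ varies on $y$. Hence the minimum and the maximum have the same leading digits $P_{i+1},\dots,P_{j-1}$, and so does every number between them. Thus $x$ and $y$ agree on coordinates $i+1,\dots,j-1$. In the same way, the resources owned by $j$ show that they agree on coordinates $j+1,\dots,i-1$. These two cyclic ranges contain all the coordinates except $i$ and $j$, so $x$ and $y$ intersect. This proves (G2). \qed
\end{proof}

\begin{proof}[b]
Use one resource for each ordered pair of distinct directions. For each unordered pair $\{i,j\}$, assign distinct numbers $\zeta\in(0,\gamma-\frac12]$ to the $N^{k-2}$ settings of the remaining coordinates. Every line of direction $i$ or $j$ determines such a number. A line of direction $i$ needs $\frac12+\zeta$ of resource $(i,j)$ and $\frac12-\zeta$ of resource $(j,i)$. For direction $j$ the two resources are exchanged, and other directions need neither.

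Two lines of the same direction cannot run together. Lines of directions $i$ and $j$ fit into these two resources exactly when their numbers are equal, that is, when they intersect. Both (G1) and (G2) follow. \qed
\end{proof}

\begin{theorem}
\label{thm:many}
On $m$ machines with $s$ resources, every deterministic or randomized non-clairvoyant algorithm has competitive ratio at least $\frac12\min\{m,\lfloor s/2\rfloor\}$. For each $\gamma\in(\frac12,1)$, the ratio on instances with all requirements at most $\gamma$ is at least $\frac12\min\{m,\lfloor\sqrt s\rfloor\}$.
\end{theorem}

\begin{proof}
Let $k$ be the respective minimum. The claims are trivial for $k\le2$. Otherwise, Prop.~\ref{prop:enc} provides a grid system for every $N$. An $\alpha$-competitive algorithm satisfies $\E[\cmax]\le\alpha\,\E[\opt]$. For $N\to\infty$, Prop.~\ref{prop:alg} and~\ref{prop:opt} give
\[
\alpha\ge\frac k2\cdot\frac{1-qk}{1+\varepsilon}.
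\]
Now let $q$ and $\varepsilon$ tend to $0$. \qed
\end{proof}

Together with~\eqref{eq:gg}, the theorem shows that the optimal ratio is $\Theta(\min\{m,s\})$ for $s\ge1$. For $s\ge2m$, it lies between $m/2$ and $(m+1)/2$. The proof uses only independent, identically distributed processing times with two values, and it remains valid if the algorithm knows their distribution.

\section{Extensions}
\label{sec:ext}

In the first two subsections, we treat the machines as an extra resource $0$, with $r_{j0}=1/m$, and we write $d=s+1$. The \emph{load} of a resource is the amount of it in use. We assume that $m\ge2$, as the case $m=1$ is trivial.

\subsection{Algorithms for many resources}

List scheduling can exhaust one resource and thereby block jobs that need very little of it. We avoid this by keeping a part of each resource in reserve.

\begin{theorem}
\label{thm:upper}
For $s\ge1$ resources, there are deterministic polynomial-time non-clairvoyant algorithms with competitive ratio at most
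\begin{enumerate}[label=(\alph*)]
\item $1+4\sqrt{2(s+1)}/(1-\gamma)$, if all the requirements are at most $\gamma\in[\frac12,1)$;
\item $(s+3)/2+8\sqrt{2(s+1)}$, for arbitrary requirements.
\end{enumerate}
\end{theorem}

\begin{proof}[a]
Let $\delta=(1-\gamma)/2$ and $K=\delta\sqrt{d/2}$. The \emph{volume} of job $j$ is $v_j=\sum_{c=0}^sr_{jc}$. Call resource $c$ \emph{major} for $j$ if $r_{jc}>\delta v_j/(2K)$. A job has at most $2K/\delta$ major resources.

First run the jobs with $v_j\ge K$, one after another. Then start the other jobs, one at a time, as soon as two conditions hold: the running jobs have total volume below $K$, and each major resource of the new job has load at most $\delta$. Both conditions hold when nothing is running, so all the jobs are executed.

In the second stage, the running volume stays below $2K$. Hence the running jobs for which resource $c$ is not major use at most $\delta$ of it. Those for which it is major use at most $\delta+\gamma$, by the condition checked when the last of them started. As $\gamma+2\delta=1$, the schedule is feasible.

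Let $z$ be a job that completes last. At each time before $S_z$, the running volume is at least $K$, or some major resource of $z$ has load above $\delta$. By Lem.~\ref{lem:weight}, the former lasts at most $dT/K$ in total, and the latter at most $T/\delta$ per resource. Thus
\[
\cmax\le\Bigl(\frac dK+\frac{2K}{\delta^2}+1\Bigr)T=\Bigl(\frac{4\sqrt{2d}}{1-\gamma}+1\Bigr)T ,
\]
as claimed. \qed
\end{proof}

\begin{proof}[b]
First apply list scheduling to the jobs that need more than half of some resource, and let $C'$ be the length of this part. At most $s$ such jobs can run together, so their total length is at most $sT$.

We use the argument behind the first term of~\eqref{eq:gg}. Suppose that job $x$ runs alone at some time, and another job $y$ runs alone later. Then $y$ was waiting while $x$ ran alone, so $\{x,y\}$ is not feasible. Hence the jobs that ever run alone have total length at most $T$. At all other times at least two jobs run, so $2C'-T\le sT$. Finally, schedule the remaining jobs by (a), with $\gamma=\frac12$. \qed
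\end{proof}

For fixed $\gamma\in(\frac12,1)$, part (a), bound~\eqref{eq:gg} and Theorem~\ref{thm:many} show that the optimal ratio is $\Theta(\min\{m,\sqrt s\})$.

\subsection{Preemptive jobs}

Theorem~\ref{thm:many} depends on the fact that a started job cannot be stopped. To show this, we adapt the greedy covering argument known from vector bin packing~\cite{CK04}. We make no claim about the running time of the resulting algorithm.

\begin{proposition}
\label{prop:pre}
If preemption is allowed, some non-clairvoyant algorithm has $\cmax\le(\ln(s+1)+2)\,T$.
\end{proposition}

\begin{proof}
Let $w_j=\max_{0\le c\le s}r_{jc}$. At all times, run a feasible set of unfinished jobs of maximum weight. Let $V(t)$ be the sum over all jobs of $w_j$ times the remaining processing time. By Lem.~\ref{lem:weight}, $V(0)\le dT$. The same lemma, with weight $0$ on the finished jobs, shows that $w(\jset(t))\ge V(t)/T$. So $V(t)\le dTe^{-t/T}$, and $V(t_0)\le T$ for $t_0=T\ln d$.

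Let $z$ complete last, and suppose that $\cmax>t_0$. The running weight is always at least $w_z$, since $\{z\}$ is feasible. While $z$ is not running, the weight also exceeds $1-w_z$, since otherwise $z$ could be added. Lemma~\ref{lem:two}, applied on $[t_0,\cmax)$ with $q=\min\{w_z,\frac12\}$, gives $\cmax-t_0\le2T$. \qed
\end{proof}

\subsection{Small parallel jobs}

In a cluster with burst buffers, a job usually occupies several machines. Suppose that job $j$ needs a fraction $a_j>0$ of the machines, not necessarily consecutive ones, and a fraction $b_j$ of a single resource. Moving outwards from the most balanced jobs still works when these fractions are small.

\begin{proposition}
\label{prop:par}
If $a_j,b_j\le\varepsilon<\frac12$ for all jobs, then a log-linear non-clairvoyant algorithm achieves
\[
\cmax\le\frac{\max\{\sum_ja_jp_j,\ \sum_jb_jp_j\}}{1-2\varepsilon}+\max_jp_j\le\Bigl(1+\frac1{1-2\varepsilon}\Bigr)\opt .
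\]
\end{proposition}

\begin{proof}
List $A$ holds the jobs with $b_j\le a_j$, in decreasing order of $b_j/a_j$. List $B$ holds the other jobs, in increasing order of $b_j/a_j$. Let $e_A$ and $e_B$ be the vectors $(a_j,b_j)$ of the first waiting jobs of the two lists. For an exhausted list, put $e_A=(1,0)$ or $e_B=(0,1)$, respectively. These two vectors are linearly independent. Write the vector of free capacities as $\lambda e_A+\mu e_B$. Start the first waiting job of $A$ whenever $\lambda\ge1$, and that of $B$ whenever $\mu\ge1$, recomputing $\lambda$ and $\mu$ after each start and completion.

The cone spanned by $e_A$ and $e_B$ only grows. It contains $(1,1)$ and the vectors of all the started jobs. So neither a start nor a completion moves the vector of free capacities out of the cone. The cone lies in the non-negative quadrant, and hence the schedule is feasible.

While a job of $A$ is waiting, we have $\lambda<1$, and also $\mu<1$ or $e_B=(0,1)$. So the free fraction of the machines is below $2\varepsilon$. Symmetrically, while a job of $B$ is waiting, the free fraction of the resource is below $2\varepsilon$. Thus every job starts by time $\max\{\sum_ja_jp_j,\sum_jb_jp_j\}/(1-2\varepsilon)$. \qed
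\end{proof}

\section{Conclusions}
\label{sec:co}

For sequential non-preemptive jobs available at time zero, a single orthogonal resource does not change the best constant that can be guaranteed without knowing processing times. This constant is $2$, and a sorted list with two pointers achieves it. A second resource does raise it, at least for deterministic algorithms. With $s$ resources, the optimal ratio is $\Theta(\min\{m,s\})$, with or without randomization.

Several questions remain open. For one resource and a fixed $m\ge3$, we know only that the optimal deterministic ratio lies between $2-\frac1m$ and $2$. For large $s$ and $m\ge s/2$, the leading constant lies between $\frac14$ and $\frac12$. This gap is due entirely to jobs with exactly one requirement above $\frac12$. Without them, at most $s/2$ jobs run together in the first stage of Theorem~\ref{thm:upper}(b), which gives ratio $s/4+O(\sqrt s)$, and the instances of Prop.~\ref{prop:enc}(a) contain no such jobs. Finally, we have not determined the optimal ratios for jobs that arrive over time, or for parallel jobs of arbitrary size.

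\end{document}
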